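# The Exponential Cost of Loading: Worst-Case Error of the Backward Stepwise Rayleigh Flow in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loaded-RIFLE estimates the direction of an $s$-sparse regression vector by a truncated Rayleigh flow whose sparsity level is lowered one unit at a time from $\bar k$ to $\underline k$. Its known guarantee needs $\underline k\gtrsim\kappa^4s$, where $\kappa$ is the condition number of the design. We study smaller values of $\underline k$, for Gaussian designs, a step size of order $1/\lambda_{\max}$, a fixed ratio $\bar k/\underline k>1$, and a starting vector that already converges at the minimax rate. The rate is always preserved, even for $\underline k=s$. However, for fixed $\underline k/s>1$ the worst-case constant is $\exp(\Theta(\kappa))$, whereas it is polynomial if the start is truncated at once. For $s\le\underline k\le c\kappa^2s$, the logarithm of the constant has order $\min\{\kappa,\kappa^2s/\underline k\}$, up to a factor $\log\kappa$. The lower bound is an example with a chosen start and a number of iterations per level tending to infinity. It also applies to iterative hard thresholding.

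**Keywords:** sparse regression, Rayleigh flow, hard thresholding, backward selection, condition number, lower bound.

**JEL Codes:** C13, C55, C61

## 1 Introduction

Two devices for computing a sparse fit meet in this paper. The first is the *truncated Rayleigh flow* (RIFLE) of Tan, Wang, Liu, and Zhang [2018]. Sauvenier and Van Bellegem [2023] apply it to their *directional best subset selection* problem

$$\max_{\phi}\ \frac{\phi^\top X^\top YY^\top X\phi}{n\,\phi^\top X^\top X\phi}\quad\text{s.t. }\|\phi\|_0\le k. \tag{1.1}$$

The second is a *decreasing schedule* $k=\bar k,\bar k-1,\dots,\underline k$, in which each level starts from the output of the previous one. They call the combination *Loaded-RIFLE*. It differs from classical backward elimination in that a discarded variable may return.

Their Theorem 2 gives Loaded-RIFLE the rate $(s\log(p/s)/n)^{1/2}$, which is minimax [Raskutti, Wainwright, and Yu, 2011]. Its conditions (4.2) and (4.3) force $\underline k\gtrsim\kappa^4s$, while their experiments use $\underline k=1.2s$ and $\bar k=4\underline k$. We ask how far $\underline k$ can be lowered in such a theorem, and at what price.

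We consider Gaussian designs, a step size of order $1/\lambda_{\max}$, a fixed ratio $\bar k/\underline k>1$, and a start that is accurate at the minimax rate. The rate then survives all the way down to $\underline k=s$. The price is in the constant, as Table 1 shows.

| $\underline k/s$ | Logarithm of the worst-case constant |
|---|---|
| $1$ | between $c\kappa$ and $C\kappa\log\kappa$ |
| from a fixed number above $1$ up to $\kappa$ | of exact order $\kappa$ |
| $\kappa^a$ with $1<a<2$ | between $c\kappa^{2-a}$ and $C\kappa^{2-a}\log\kappa$ |

Table 1

Once $\underline k/s$ exceeds a large multiple of $\kappa^2$, the start is forgotten geometrically. So $\kappa^4$ can be improved to $\kappa^2$, and no smaller power allows a polynomial constant. Plain RIFLE, run at level $\underline k$ from the same start, has a polynomial constant throughout the table. The exponential loss is thus caused by the schedule.

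For iterative hard thresholding (IHT) at a fixed level, $k\gtrsim\kappa^2s$ suffices to compete with the best $s$-sparse fit [Jain, Tewari, and Kar, 2014], and this order is necessary [Liu and Barber, 2020]. Modified algorithms need only $k\gtrsim\kappa s$ [Liu and Barber, 2020, Axiotis and Sviridenko, 2021]. The lower bounds for IHT show that it can stall. They cannot show an exponential deterioration, because the loss does not increase at a fixed level.

Decreasing schedules appear in Barbu, She, Ding, and Gramajo [2017] and in She, Shen, and Barbu [2023], the work closest to ours. Its statistical guarantee asks for a ratio $k/s$ of the order of a squared, possibly ridge-regularized, condition number. Couvreur and Bresler [2000] and Ament and Gomes [2021] treat backward elimination without re-entry, when the noise is small relative to the nonzero coefficients. We know of no earlier dimension-free bound for a schedule with re-entry that ends at $\underline k=s$ for arbitrary $\kappa$, and of no superpolynomial lower bound in $\kappa$ for such schedules.

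Section 2 sets out the model and the algorithm. Section 3 rewrites RIFLE as hard thresholding. Section 4 states the results and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Structural Model

We observe $Y=X\beta+U$, where $X\in\mathbb R^{n\times p}$ and $\|\beta\|_0=s\ge1$. Let $\hat\Sigma_X=X^\top X/n$ and $\hat\Sigma_{XY}=X^\top Y/n$. Norms are Euclidean unless indicated. The error of an estimate $\phi$ is $\sin(\phi,\beta)$, the sine of the angle between the two lines.

**Definition 1** *A* Gaussian model with condition number $\kappa$ *is a sequence of regressions, indexed by $n$, with the following properties. The rows of $X$ are iid $\mathcal N(0,\Sigma_X)$, and the spectrum of $\Sigma_X$ lies in $[1,\kappa]$. The noise $U\sim\mathcal N(0,I_n)$ is independent of $X$. Moreover $\|\beta\|\ge1$, $s/p\to0$ and*
$$\epsilon_n:=(s\log(p/s)/n)^{1/2}\to0 .$$

Let $H_k(z)$ keep $k$ entries of $z$ of largest modulus and set the others to zero, with ties broken arbitrarily. Let $\varrho$ be the quotient (1.1) at $\phi$. A *step at level $k$* replaces $\phi$ by the normalization of

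$$H_k\Big(\phi+\frac\eta\varrho\big(\hat\Sigma_{XY}\hat\Sigma_{XY}^\top-\varrho\hat\Sigma_X\big)\phi\Big). \tag{2.1}$$

**Algorithm 1** (Loaded-RIFLE) *Input: a start $\phi_{\rm in}$, levels $\bar k>\underline k\ge s$, a step size $\eta$ and an integer $T\ge1$.*

1. *Apply $H_{\bar k}$ to $\phi_{\rm in}$.*
2. *For $k=\bar k,\dots,\underline k+1$, make $T$ steps at level $k$. If two consecutive selected sets have a union larger than $\bar k$, discard the steps of this level and go to the next one.*
3. *Apply $H_{\underline k}$, then make steps at level $\underline k$. Denote by $\phi_t$ the result of $t$ such steps.*

*Plain RIFLE* applies stage 3 directly to $\phi_{\rm in}$.

The pseudocode of Sauvenier and Van Bellegem [2023] shows $\underline k$ in stage 1, while their text describes the first pass as a run of RIFLE at level $\bar k$. We follow the text. Our upper bounds hold under both readings, and our lower bound uses this one.

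## 3 RIFLE as hard thresholding

Let $\mathcal L(b)=\|Y-Xb\|^2/(2n)$. The minimizer of $\mathcal L$ on the line through $\phi$ is $b=\hat\upsilon\phi$, with $\hat\upsilon=\phi^\top\hat\Sigma_{XY}/\phi^\top\hat\Sigma_X\phi$. Since $\varrho=\hat\upsilon\,\phi^\top\hat\Sigma_{XY}$, the vector (2.1) equals

$$\hat\upsilon^{-1}H_k\big(b-\eta\nabla\mathcal L(b)\big). \tag{3.1}$$

A step of RIFLE is therefore a step of IHT followed by a refit of the magnitude. It is well defined whenever $b\ne0$, because $\langle\nabla\mathcal L(b),b\rangle=0$. Without truncation, this separation of length and direction is used by Kohler et al. [2019].

## 4 Estimation under a decreasing sparsity level

### 4.1 A bound for every final level

The first result is deterministic and assumes nothing about the size of the nonzero coefficients. Let $\zeta=\max_{|I|\le3\bar k}\|(X^\top U/n)_I\|$.

**Theorem 1** *Suppose that $\mu\|v\|^2\le v^\top\hat\Sigma_Xv\le\eta^{-1}\|v\|^2$ whenever $\|v\|_0\le3\bar k$, where $\mu>0$. Put*

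$$\hat\kappa=\frac1{\eta\mu},\qquad \nu=\frac{15\zeta}{\mu\|\beta\|},\qquad \varepsilon_0=\max\{\sin(\phi_{\rm in},\beta),\nu\},$$

$$\Lambda=\min\Big\{\frac{\bar k-s+1}{\underline k-s+1},\,256\hat\kappa^2\Big\},\qquad \Gamma=\min\Big\{\Lambda^{5\hat\kappa/4},\ (96\hat\kappa)^{256\hat\kappa^2s/(\underline k-s)}\Big\},$$

*where the last term is infinite if $\underline k=s$. The following hold for all $T$ and $t$.*

*(a) $\sin(\phi_t,\beta)\le72\hat\kappa\Gamma\varepsilon_0$, provided the right side is below $1$. For plain RIFLE the same holds with $4\sqrt{\hat\kappa}$ in place of $72\hat\kappa\Gamma$.*

*(b) If $\underline k\ge256\hat\kappa^2s$ and $\varepsilon_0\le1/(40\sqrt{\hat\kappa})$, then*
$$\sin(\phi_t,\beta)\le\max\Big\{4\Big(1-\frac1{16\hat\kappa}\Big)^t\varepsilon_0,\ \nu\Big\}.$$

In particular, $\Gamma$ is bounded in terms of $\hat\kappa$ alone, however long the schedule. When $1/\eta$ is comparable to the largest restricted eigenvalue, $\hat\kappa$ is comparable to the restricted condition number. Smaller step sizes are covered, with a larger $\hat\kappa$.

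### 4.2 An example with exponential growth

We first consider IHT on a noiseless loss $\mathcal E(b)=\frac12(b-\beta^0)^\top\Sigma_0(b-\beta^0)$. The *exact scheme* iterates $b\mapsto H_k(b-\eta\nabla\mathcal E(b))$ to convergence, lowers $k$ by one, and repeats.

A vector with $k$ nonzero entries is a *strict fixed point* if the gradient vanishes on its support and, off the support, each $\eta|\partial_i\mathcal E|$ is smaller than the modulus of every nonzero entry.

**Proposition 1** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. For every integer $N\ge C_0$ and every $0<\eta\le1/(C_0N)$, there exist*

- *a symmetric matrix $\Sigma_0$ with spectrum in $[c_0,C_0N]$,*
- *a vector $\beta^0$ with $N$ nonzero entries,*
- *a strict fixed point $b^0$ with $k_0\ge1/(2\eta^2)$ nonzero entries and $\|b^0-\beta^0\|\le C_0$,*

*such that the exact scheme started at $b^0$ behaves as follows at each level $k\in[2N^2,k_0]$, however ties are broken.*

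*(a) The iterates converge to a strict fixed point. Every retained entry is at least $\eta$, and two consecutive supports have a union of size at most $k_0$.*

*(b) Every iterate vanishes at a coordinate where $\beta^0$ is at least $\exp\{c_0N(1-k/k_0)\}$.*

The design has $N$ blocks and one *driver* variable, which holds a large stock of false variables, the *levers*, at nearly the same magnitude. The schedule removes the levers of one block, and this strains the fit. Under the strain, a *proxy* for the true variable of the block enters and takes over its role. The true variable becomes the smallest entry and is removed. A few *relief* variables then enter and absorb the strain.

The proxy also raises the driver by a fixed factor, so the next block can evict a larger true coefficient. All $N$ rounds fit within a condition number of order $N$.

To return to Loaded-RIFLE, fix $C'\ge1$ and $C''>1$ and tie the levels by

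$$\underline k=\lfloor\bar k/C''\rfloor,\qquad s=\lfloor\underline k/C'\rfloor. \tag{4.1}$$

**Theorem 2** *For every $C''>1$ there is $c>0$ such that the following holds. Let $\kappa\ge1$, $0<\eta\le1/\kappa$ and $C'\ge1$ satisfy*
$$N_\star:=\min\{\kappa,\ 1/(C'\eta^2)\}\ge1/c .$$
*Let $p\to\infty$ with $\log p=o(n)$, and let $T\to\infty$ at any speed.*

*Then there are fixed integers $s,\underline k,\bar k$ satisfying (4.1), a Gaussian model with $\lambda_{\min}(\Sigma_X)=1$ and $\lambda_{\max}(\Sigma_X)=\kappa$, and nonrandom starts with $\sin(\phi_{\rm in},\beta)\le\epsilon_n$, such that*

$$\mathbb P\Big(\inf_t\ \sin(\phi_t,\beta)\ge e^{cN_\star}\epsilon_n\Big)\to1 .$$

The theorem allows $p\gg n$, and it covers the choice $T=\log n$ of Sauvenier and Van Bellegem [2023]. Their guarantee is stated for every start near the truth, and the example uses this freedom. We do not claim that its start is a lasso solution.

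### 4.3 The worst-case constant

Take $\eta=1/(2\kappa)$. Let $\mathcal A(\kappa,C',C'')$ be the infimum of the constants $A$ such that $\mathbb P(\sup_t\sin(\phi_t,\beta)\le A\epsilon_n)\to1$ in every Gaussian model with condition number $\kappa$. This is required for all levels satisfying (4.1), all $T$, and all starts with $\sin(\phi_{\rm in},\beta)\le\epsilon_n$.

**Corollary 1** *There are $c,C>0$, depending only on $C''$, such that for $\kappa\ge C$ and $1\le C'\le c\kappa^2$,*

$$c\min\{\kappa,\kappa^2/C'\}\ \le\ \log\mathcal A\ \le\ C\min\{\kappa,\kappa^2/C'\}\log\kappa .$$

*If $C'>1$, then also $\log\mathcal A\le C\kappa\log\frac{2C'}{C'-1}$. In particular, $\mathcal A=\exp(\Theta(\kappa))$ for fixed $C',C''>1$. The corresponding constant for plain RIFLE is at most $C\kappa\sqrt{C'}$.*

## 5 Conclusion

From an accurate start, and for a fixed condition number and step size, Loaded-RIFLE keeps the minimax rate even when it ends at the true sparsity. Yet for fixed ratios between the levels, lowering the level gradually can be exponentially worse in $\kappa$ than lowering it at once.

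Three questions remain open. Our bounds on $\log\mathcal A$ differ by up to a factor $\log\kappa$ when $\underline k/s$ is near $1$ or much larger than $\kappa$. The lower bound does not cover a lasso start or a small fixed $T$. Finally, the constant $c$ is tiny, so the example says nothing about moderate condition numbers.

## A Appendix

### A.1 Proof of Theorem 1

Dividing $X$ and $Y$ by $\sqrt\mu$ and multiplying $\eta$ by $\mu$, we may take $\mu=1$. In this subsection $\kappa$ stands for $\hat\kappa=1/\eta\ge1$.

Represent an iterate by the minimizer $b$ of $\mathcal L$ on its line, and let $\bar b$ be the orthogonal projection of $\beta$ on that line. Put

$$e=b-\beta,\qquad d=\|\bar b-\beta\|=\|\beta\|\sin(\phi,\beta),\qquad g=\nabla\mathcal L(b),\qquad z=b-\eta g .$$

A superscript $+$ marks the next iterate. Expanding $\mathcal L$ at $\beta$ and using $\mathcal L(b)\le\mathcal L(\bar b)$ gives

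$$\tfrac14\|e\|^2-\zeta^2\le\mathcal L(b)-\mathcal L(\beta)\le\tfrac\kappa2d^2+\zeta d . \tag{A.1}$$

Hence, if $\max\{d,15\zeta\}\le r$, then $b$ and every iterate with a smaller loss lie within $2\sqrt\kappa\,r$ of $\beta$. Also, applying $H_k$ with $k\ge s$ at most doubles $d$, because $\|H_k(\bar b)-\bar b\|\le\|\beta-\bar b\|$.

Let $m(r)$ be the largest size of a set $P\subseteq\operatorname{supp}\beta$ with $\|\beta_P\|\le r$.

#### A.1.1 Lemmas

**Lemma 1** *Let $\max\{d,15\zeta\}\le r\le\|\beta\|/(10\sqrt\kappa)$. A step at a level $k\in[s,\bar k]$ gives*
$$d^+\le\big(1+\sqrt{s/k}\big)\big(1-\tfrac1{8\kappa}\big)r .$$
*It gives $d^+\le r$ if*

$$256\kappa^2\big[m(3r)-m(r/(32\kappa))\big]\le k-s+m(3r). \tag{A.2}$$

*Proof.* We have $\|e\|\le\|\beta\|/5$, so $\bar b=\theta b$ with $|\theta-1|\le\|e\|/\|b\|\le1/4$. Let $S$ be the selected set, $I=S\cup\operatorname{supp}b\cup\operatorname{supp}\beta$, $y=\theta z_I$ and $Q=e^\top\hat\Sigma_Xe\ge\|e\|^2\ge d^2$. Since $g\perp b$,

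$$\langle g,\bar b-\beta\rangle=\langle g,e\rangle\ge Q-\zeta\sqrt Q .$$

Moreover $\eta\|g_I\|^2\le(\sqrt Q+\zeta)^2$. Therefore

$$\|y-\beta\|^2\le d^2-\theta\eta\big[2Q-2\zeta\sqrt Q-\theta(\sqrt Q+\zeta)^2\big].$$

The bracket is at least $Q/2-22\zeta^2$. The right side is thus at most $(1-3\eta/8)d^2+28\eta\zeta^2\le(1-\eta/4)r^2$, and $\|y-\beta\|\le(1-\frac1{8\kappa})r$.

Next take $P\subseteq\operatorname{supp}\beta$, and put $w=\beta-\beta_P$ and $D=\operatorname{supp}w\setminus S$. The set $S\setminus\operatorname{supp}w$ has $k-s+|P|+|D|$ elements, and its entries of $y$ dominate those in $D$. Since $y_S-w=(y-w)_{S\cup D}-y_D$,

$$\|y_S-w\|\le(1+\sqrt\tau)\|y-w\|,\qquad \tau=\frac{|D|}{k-s+|P|+|D|},$$

with $\tau=0$ if $D$ is empty. This is a simple form of the thresholding bound of Shen and Li [2018].

With $P=\emptyset$ we have $\tau\le s/k$. The first claim follows because $d^+\le\|y_S-\beta\|$.

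Now let $P$ attain $m(r/(32\kappa))$. Then $\|y-w\|\le(1-\frac3{32\kappa})r$ and $\|\beta_D\|\le\|y_S-w\|\le2r$. Hence $|P|+|D|\le m(3r)$, and (A.2) gives $\sqrt\tau\le1/(16\kappa)$. It follows that
$$d^+\le\big(1+\tfrac1{16\kappa}\big)\big(1-\tfrac3{32\kappa}\big)r+\tfrac r{32\kappa}\le r .\qquad\square$$

**Lemma 2** *Let $0<\|b\|_0\le k'$ and $s\le k\le k'\le\bar k$, and make a step at level $k$. If $k=k'$, the loss does not increase. If $r\ge\zeta$ and $m:=m(3r)\ge1$, then $W=\mathcal L(b)-\mathcal L(\beta)+17r^2$ satisfies*

$$W^+\le\Big(\frac{k'-s+m}{k-s+m}\Big)^{5\kappa/2}W .$$

*Proof.* Take $S\supseteq\operatorname{supp}b$ of size $k'$ and any $D\subseteq S$ of size $k'-k$. The vector $H_k(z)$ is at least as close to $z$ as $z_{S\setminus D}$ is. Hence

$$\mathcal L(b^+)\le\mathcal L(b)-\tfrac\eta2\|g\|^2+\tfrac1{2\eta}\|H_k(z)-z\|^2\le\mathcal L(b)+\tfrac\kappa2\|z_D\|^2 .$$

This proves the first claim.

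Let $P$ attain $m(3r)$, and let $S'$ consist of the indices in $S$ that lie in $P$ or outside $\operatorname{supp}\beta$. Then $|S'|\ge k'-s+m$. The matrix $I_p-\eta\hat\Sigma_X$ restricted to $S\cup\operatorname{supp}\beta$ is a contraction, so $\|z_{S'}\|\le\|e\|+4r$. By (A.1), $W\ge\|e\|^2/4+16r^2$, and so $\|z_{S'}\|^2\le5W$.

Let $D$ index the smallest entries of $z_{S'}$. This gives
$$W^+\le\Big(1+\frac{5\kappa}2\,\frac{k'-k}{k'-s+m}\Big)W .$$
Conclude with $1+au\le(1-u)^{-a}$, valid for $a\ge0$ and $0\le u<1$. $\square$

#### A.1.2 Proof of Theorem 1

Let $r=2\varepsilon_0\|\beta\|$. After stage 1 we have $d\le r$. Whether or not levels are discarded, each iterate of stage 2 is reached by steps at nonincreasing levels.

For part (a), we show that these iterates satisfy $d\le9\sqrt\kappa\,\Gamma r$. The proviso gives $\Gamma r<\|\beta\|/(36\kappa)$. So Lemma 1 applies to all radii in $[r,\Gamma r]$, and the bounds below keep $b\ne0$.

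*Suppose $\Gamma$ is the first term of its minimum.* Let $m=m(3r)$. By Lemma 1, $d\le r$ as long as $k-s+m\ge256\kappa^2m$, and this always holds if $m=0$. Otherwise, the first step at a lower level $k_1$ gives $d\le2r$, hence $W\le20\kappa r^2$ by (A.1). From then on Lemma 2 telescopes, and $(k_1-s+m)/(\underline k-s+m)\le\Lambda$. Therefore
$$d\le\|e\|\le2\sqrt W\le9\sqrt\kappa\,\Lambda^{5\kappa/4}r .$$

*Suppose $\Gamma$ is the second term.* Put $r_j=(96\kappa)^jr$ and $u_j=\underline k-s+m(3r_j)$ for $j\ge-1$. If (A.2) fails for the radius $r_j$ at $k=\underline k$, then $\log(u_j/u_{j-1})>1/(256\kappa^2)$. Since $\underline k-s\le u_j\le\underline k$, condition (A.2) holds for some $0\le j\le256\kappa^2s/(\underline k-s)$. It then holds at every level, so $d\le r_j\le\Gamma r$ throughout.

In stage 3, truncation costs a factor $2$. The later steps do not increase the loss, so together they cost a factor $2\sqrt\kappa$. This proves (a), including the claim for plain RIFLE.

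For (b), the first bound of Lemma 1 is at most $(1-\frac1{16\kappa})r$. Stage 2 therefore preserves $d\le r$, and stage 3 starts with $d\le2r$. Apply Lemma 1 successively to the radii $\max\{2(1-\frac1{16\kappa})^tr,15\zeta\}$. $\square$

### A.2 Proof of Proposition 1

#### A.2.1 Construction

Fix a sufficiently large integer $K$. The constants in $O(\cdot)$ are absolute and do not depend on $K$. We take $C_0\ge K^{20}$, so that $N\ge K^{20}$ and $N\eta\le K^{-20}$. Put

$$h=\lceil1/(N\eta^2)\rceil,\qquad\omega=h\eta,\qquad J=K^9 .$$

Then $1\le\omega N\eta\le2$, $\omega\ge K^{20}$ and $h\ge N\omega^2/2$.

The coordinates are a driver $x$ and $N$ blocks. Block $j$ contains

- a true variable $M_j$ and a proxy $A_j$,
- $h$ levers, whose values are written $\eta V_{j1},\dots,\eta V_{jh}$,
- $2N$ relief variables $r_{j1},\dots,r_{j,2N}$.

The vector $\beta^0$ equals $K\alpha_j$ at $M_j$ and vanishes elsewhere. Here $\alpha_j=1$ for $j\le J$, and
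$$\alpha_j=J^{-1}\sum_{i<j}\alpha_i=(1+1/J)^{j-J-1}\quad\text{for } j>J .$$

Let $a_j=1+j/N^2$. Let $\gamma_j\in[2,2+1/K]$, and let $\rho_j$ satisfy $h(1-1/\rho_j)\in[N,N+1]$, so that $\rho_j=1+O(\omega^{-2})$. Define

$$v_j=a_jx-\gamma_jA_j,\qquad R_j=\rho_j\sum_ir_{ji},$$
$$P_j=N\Big(A_j+\frac{M_j}K-\alpha_j\Big)-x,\qquad F=K^{-2}\Big(\sum_jA_j-\tfrac32K^7x\Big).$$

The loss is $\mathcal E=\frac12K^6x^2+\frac12K^2F^2+\sum_j\mathcal E_j$, where

$$2\mathcal E_j=\frac1h\sum_i(V_{ji}+R_j-v_j)^2+\sum_ir_{ji}^2+\frac{P_j^2}N+K^2A_j^2 .$$

It is a quadratic form in $b-\beta^0$, and $\Sigma_0$ is its Hessian.

*Spectrum.* Since $1/(h\eta^2)\le N$, Cauchy–Schwarz gives $\mathcal E=O(N)\|b-\beta^0\|^2$. In the other direction, $x^2+\sum A_j^2+\sum r_{ji}^2\le2\mathcal E$. The numbers $M_j-K\alpha_j=K(P_j/N-A_j+x/N)$ have squares summing to $O(\mathcal E)$. Finally,
$$\eta^2\sum_iV_{ji}^2\le\frac4N\big[2\mathcal E_j+(R_j-v_j)^2\big],$$
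and the sum over $j$ is $O(\mathcal E)$. So the spectrum lies in $[c_0,C_0N]$ for suitable constants. As in Lemma 2, steps that do not lower the level do not increase $\mathcal E$.

*Dynamics.* With $G_j=v_j-R_j-h^{-1}\sum_iV_{ji}$, we have

$$\partial_{M_j}\mathcal E=P_j/K,\qquad\partial_{A_j}\mathcal E=P_j+K^2A_j+F-\gamma_jG_j,\qquad\partial_{r_{ji}}\mathcal E=r_{ji}-\rho_jG_j,$$
$$\partial_x\mathcal E=K^6x-\tfrac32K^7F+\sum_j(a_jG_j-P_j/N).$$

The *score* of coordinate $i$ is $|b_i-\eta\partial_i\mathcal E|/\eta$. A step keeps the $k$ highest scores, and the kept coordinates are called *active*. An *equilibrium* is the minimizer of $\mathcal E$ on a given active set.

We say that $y$ *follows* $u$ if each step replaces $y$ by a convex combination of $y$ and $u$, with a fixed positive weight on $u$. Then $y$ stays in any closed interval containing its initial value and the past values of $u$. At an equilibrium, $y=u$. Differentiating $\mathcal E$ gives four rules.

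- **(F1)** An active $V_{ji}$ follows $v_j-R_j$, with weight $1/\omega$. An inactive lever has score $|v_j-R_j|/\omega$.
- **(F2)** If $M_j$ is active and $A_j$ is not, then $P_j+x$ follows $x$.
- **(F3)** If $A_j$ is active and $M_j$ is not, then $A_j$ follows $(N\alpha_j+x-F+\gamma_jG_j)/(N+K^2)$.
- **(F4)** If $n_j$ relief variables and no lever of block $j$ are active, then $R_j$ follows $v_j\rho_j^2n_j/(1+\rho_j^2n_j)$.

*Avoiding ties.* We choose $\gamma_1,\rho_1,\gamma_2,\rho_2,\dots$ in this order. Consider the points reached from an equilibrium by finitely many gradient steps, each restricted to some active set.

Allow first only active sets that avoid the proxies and relief variables of blocks $j\ge t$. The resulting points form a countable set that does not depend on $(\gamma_j,\rho_j)_{j\ge t}$. At each of them with $G_t\ne0$, a tie between $A_t$ and a lever excludes finitely many values of $\gamma_t$. We choose $\gamma_t$ outside all these values. We then allow $A_t$ to be active, and choose $\rho_t$ in the same way to exclude ties between a lever and the relief variables of block $t$. All estimates below are uniform in these choices.

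*Rounds.* Block $j$ is *waiting* if its active variables are $M_j$ and all its levers. It is *spent* if they are $A_j$ and $n_j\in[N/2,3N/2]$ relief variables. A *state of type $t$* is an equilibrium in which the driver is active, the blocks $j<t$ are spent, and the others are waiting.

Let $b^0$ be a state of type $J+1$. We will show that, for $J<t\le N$, the scheme leads from a state of type $t$ to one of type $t+1$. We call this round $t$.

The scheme is homogeneous in $(b,\beta^0)$. During round $t$ we divide both by $\frac23K^2\alpha_t$, after which

$$\alpha_t=\tfrac32K^{-2},\qquad\sum_{j<t}\alpha_j=\tfrac32K^7 .$$

#### A.2.2 Lemmas

**Lemma 3** *In a state of type $t$, we have $x=1+O(K^{-6})$, $F=\frac2{3K}+O(K^{-7})$, and $G_j=O(1/N)$ for all $j$. Moreover $\mathcal E_j=0$ for $j\ge t$.*

*Proof.* For $j\ge t$, (F1) and (F2) give $\mathcal E_j=G_j=P_j=0$.

Put $B=1+|x|+|F|$. For $j<t$, (F4) gives $G_j=v_j/(1+\rho_j^2n_j)$. Then (F3) and $K^2\alpha_j\le3/2$ give
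$$A_j=\alpha_j+O(B/N),\qquad G_j=O(B/N),\qquad P_j=O(B).$$
The equation $\partial_x\mathcal E=0$ and the definition of $F$ now read

$$\tfrac32K^7F=K^6x+O(B),\qquad K^2F=\tfrac32K^7(1-x)+O(B).$$

Hence $F=O(B/K)$ and $x=1+O(K^{-6}B)$. So $B=O(1)$, and the claims follow. $\square$

Let $\mathcal E_*,x_*,F_*$ be the values at the start of the round. We maintain the following hypothesis by induction on the steps and levels.

**(H)** So far in the round, the active set outside block $t$ has not changed, $A_t\ge0$, and $\mathcal E\le\mathcal E_*+1$.

**Lemma 4** *Under (H), we have $x=1+O(K^{-3})$, $F=O(1/K)$ and $\mathcal E_t\le1$. Outside block $t$, inactive variables have score $O(1/K)$, active levers have score $1+O(K^{-3})$, and all other active variables have score at least $2$.*

*Proof.* At the start, $\mathcal E_t$ and its gradient vanish. Expanding $\mathcal E-\mathcal E_t$ around that point gives

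$$1\ge\mathcal E-\mathcal E_*\ge\mathcal E_t+F_*A_t+\tfrac12K^6(x-x_*)^2+\tfrac12K^2(F-F_*)^2 .$$

Since $F_*A_t\ge0$, the first three bounds follow.

*Waiting blocks.* By (F1) and (F2), $V_{ji}=1+O(K^{-3})$ and $G_j,P_j=O(K^{-3})$. Also $M_j\ge K\alpha_j\ge1/K$, before and after the gradient step. This gives the stated scores.

*Spent blocks.* Suppose $|G_j|\le0.1$ so far, which is true at the start. By (F3), $A_j\ge1/(2N)$ and $A_j=\alpha_j+O(1/N)$, also after the next step. Hence $P_j=O(1)$ and $v_j=1+O(K^{-2})$. By (F4), $R_j=1+O(K^{-2})$. Thus $G_j=O(K^{-2})$, and the supposition propagates.

The inactive scores are therefore $O(1/K)$. The active relief variables of the block are equal to each other. They and the proxy have scores at least $1/(2N\eta)\ge2$.

*Driver.* From $\mathcal E_t\le1$ we get $G_t,P_t/N=O(1)$. So $\eta\partial_x\mathcal E=O(N\eta)$, and the score is at least $1/(2\eta)$. $\square$

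From now on we drop the index $t$ from the variables of block $t$.

**Lemma 5** *Suppose a lever of block $t$ is deleted from an equilibrium in which $|v|\le3/2$ and no relief variable of that block is active. During all later gradient steps on the resulting active set, $v$, $M$ and the remaining $V_i$ stay within $O(1/h)$ of their values at that equilibrium.*

*Proof.* Let $\tilde{\mathcal E}$ be $\mathcal E$ without the square belonging to the deleted lever. That square vanishes at the equilibrium. So the point $b'$ obtained by the deletion minimizes $\tilde{\mathcal E}$ on the new active set, where $\mathcal E=\tilde{\mathcal E}+v^2/(2h)$.

For a later point $b$, let $Q^2=2(\tilde{\mathcal E}(b)-\tilde{\mathcal E}(b'))$ with $Q\ge0$, and let $\Delta$ denote increments from $b'$. Then

$$Q^2\ge K^6(\Delta x)^2+K^2(\Delta A)^2+(\Delta P)^2/N .$$

Thus $|\Delta v|\le Q$ and $|\Delta M|\le2Q$. On the other hand, $\mathcal E(b)\le\mathcal E(b')$ gives $Q^2\le3|\Delta v|/h$. Hence $Q\le3/h$. The claim for the $V_i$ follows from (F1). $\square$

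#### A.2.3 One round

Until relief variables enter, the active levers of block $t$ share a common value $V$. Let $q$ be their number and put $\pi=1-q/h$. Lemma 4 gives $A=O(1/K)$, and so

$$v,V=1+O(1/K),\qquad G=\pi+O(1/K). \tag{A.3}$$

Thus the active levers have score $1+O(1/K)$, the deleted levers have score $O(1/\omega)$, and the relief variables have score $\pi+O(1/K)$.

For $j>t$, rule (F1) shows that

$$V_{ji}-V\ \text{ follows }\ (a_j-a_t)x+\gamma A\ \ge\ \tfrac1{2N^2}+2A. \tag{A.4}$$

So the levers of block $t$ rank strictly below those of the later blocks.

The initial state is a strict fixed point. From a strict fixed point, the first step at the next level just deletes a smallest entry.

Deleting a lever adds $V^2/(2h)\le0.6/h$ to $\mathcal E$. The only other deletion in the round will be that of $M$, at a value below $2\eta$, which adds $NM^2/(2K^2)\le1/h$. All other steps are descent steps. Hence the bound on $\mathcal E$ in (H) persists. The rest of (H) is checked in four phases.

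*Phase 1: the proxy enters.* While $A$ is inactive, (F2) gives $P=O(K^{-3})$ and $M\ge1/K$. Therefore $-\partial_A\mathcal E=2\pi+O(1/K)$. The only changes are deletions of levers, until $A$ replaces one lever. This happens at $\pi=\frac12+O(1/K)$, and $A$ enters with the positive value $\eta(1+O(1/K))$.

*Phase 2: the true variable leaves.* Put
$$u=\gamma G-F=2\pi+O(1/K),\qquad y=\alpha-M/K+1/N .$$
While $A$ and $M$ are both active,

$$A^+=(1-\eta N-\eta K^2)A+\eta Ny+\eta(u+x-1),$$
$$y^+=\Big(1-\frac{\eta N}{K^2}\Big)y+\frac{\eta N}{K^2}\Big(A+\frac{1-x}N\Big).$$

Let $\delta=O(K^{-3})$ bound $|x-1|$. Let $\bar u$ be the running maximum of $u$, and put $\bar A=K^{-2}(\bar u+2\delta)$. The coefficients of $A$ and $y$ above are nonnegative, and $u\ge1-O(1/K)$. Hence the inequalities

$$0\le A\le\bar A,\qquad-\delta/N\le y\le\bar A+\delta/N$$

are preserved by each step. They hold at entry by (F2).

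These inequalities give $A^+\ge(1-2\eta N)A+\eta(u-2\delta)$, so the score of $A$ is at least $3/2$ at every step after its entry. They also give
$$M\ge\big(\tfrac32-2\pi-O(1/K)\big)/K .$$
So while $\pi\le0.7$, the score of $M$ exceeds $2$, and the only changes are deletions of levers.

At each equilibrium of this phase, $P=0$ and $K^2A=u$. Therefore

$$M=\big(\tfrac32-2\pi+O(1/K)\big)/K. \tag{A.5}$$

Suppose that $M>0$ there, so that $\pi\le0.76$, and that a lever is deleted next. Then $M\ge\eta V$. By Lemma 5 and $h\eta=\omega$, the variable $M$ stays positive throughout the next level, with score at least $1-O(1/K)$. All inactive scores are below $0.8$, so no exchange occurs.

By (A.5), this cannot continue beyond $\pi=0.76$. Hence $M$ is deleted at an equilibrium with $\pi\le0.76$, $P=0$ and $0<M\le\eta V$. At that point

$$A=\alpha+O(1/N). \tag{A.6}$$

Since $G=O(1)$, rule (F3) preserves (A.6) for the rest of the round. Thus $P=O(1)$, the score of $M$ is $O(1/K)$, and the score of $A$ exceeds $2$.

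*Phase 3: relief variables enter.* No exchange occurs while $\pi\le0.8$. Each later level begins with the deletion of a lever, so Lemma 5 applies. The score of the relief variables minus that of the active levers of block $t$ is then

$$(\rho\pi-1)v+O(1/h)=\frac{\rho v(N-q)+O(1)}h .$$

This difference is never zero, by the choice of $\rho$. It first becomes positive when $q=N+O(1)$, and it is then $O(1/h)$.

By (A.4) and (A.6), the waiting levers exceed those of block $t$ in score by at least $2K^{-2}$. So in this step all $q$ remaining levers are replaced by $q$ of the $2N$ relief variables, and nothing else changes.

*Phase 4: convergence.* Now $v=1-3K^{-2}+O(K^{-3})$. The value of $R$ starts in $[0,O(N\eta)]$ and, by (F4), follows a quantity in $[0.9,1]$. So the inactive relief variables have score $\rho|v-R|\le1-2K^{-2}$. This is below the score of the waiting levers.

Each active relief variable enters with value at least $0.9\eta$ and has score $(1-\eta)r_i/\eta+\rho(v-R)$. While $R\le1/2$, this score exceeds $1.2$. Once $R\ge1/2$ it remains so, and the score is at least $1/(4N\eta)$.

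No further exchange occurs. The iterates converge to a state of type $t+1$, with $n_t=q$.

#### A.2.4 End of the proof

At each level the active set is eventually constant, so the iterates converge to an equilibrium. It is a strict fixed point, because each comparison between an active and an inactive score either has a positive margin or has had equality excluded by the choice of $\gamma_t$ and $\rho_t$.

All retained entries are at least $\eta/2$ after normalization, hence at least $\eta$ before it. An exchange brings in at most $2N$ variables, and none occurs before $h/3\ge2N$ deletions. This proves (a).

The estimates in Lemma 3 bound $\mathcal E(b^0)$ in terms of $K$ alone, because only $J$ blocks are spent. So $\|b^0-\beta^0\|\le C_0$ for a suitable $C_0$. Also $k_0\ge(N-J)h\ge Nh/2\ge1/(2\eta^2)$.

After round $N$, at most $1+N(1+3N/2)\le2N^2$ variables are active. Hence the rounds cover all the stated levels.

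Each round lowers the level by at most $h$. At level $k$, the number $l$ of completed rounds thus satisfies $l+1\ge(k_0-k)/h\ge\frac N2(1-k/k_0)$. The variable $M_{J+l}$ is inactive, and its true coefficient is at least

$$K(1+1/J)^{l-1}\ge(1+1/J)^{l+1}\ge\exp\Big\{\frac{N(1-k/k_0)}{4J}\Big\}.$$

Taking $c_0\le1/(4J)$ proves (b). $\square$

### A.3 Proof of Theorem 2

*The model.* Let $N=\lfloor c_1N_\star\rfloor$, where $c_1$ is small and depends only on $C''$. By taking $c$ small, we may assume that $N$ is as large as needed.

Apply Proposition 1 with step size $\eta'=\eta/c_0$. This is allowed because $N\le c_1\kappa\le c_1/\eta$. The matrix $\Sigma_0/c_0$ has spectrum in $[1,\kappa]$.

Put $\bar k=k_0+1$, and define $\underline k$ and $s$ by (4.1). We have $k_0\ge c_0^2/(2\eta^2)$, $N\le c_1/\eta$ and $N\le c_1/(C'\eta^2)$. For small $c_1$ it follows that $\underline k-1\ge2N^2$ and $s\ge N+1$.

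Let $\delta_n=\epsilon_n/(2C_0)$, and define

$$\Sigma_X=\operatorname{diag}(\kappa,\Sigma_0/c_0,I),\qquad\beta=(1,\ \delta_n\beta^0,\ \delta_n^2\beta^1),\qquad\phi_{\rm in}\propto(1,\ \delta_nb^0,\ 0).$$

Here $\beta^1$ has $s-N-1$ entries equal to one and the others zero. Then $\|\beta\|\to1$, and $\sin(\phi_{\rm in},\beta)\le\epsilon_n$ for large $n$. We call the coordinates of the last block *outer*. The number of other coordinates is fixed, and constants below may depend on it.

By Gaussian and Bernstein tail bounds and a union bound, the following event $\Omega_n$ has probability tending to one:

- every entry of $\hat\Sigma_X-\Sigma_X$ has modulus at most $(\log p/n)^{1/4}$;
- the outer entries of $X^\top U/n$ have modulus at most $1.5(\log p/n)^{1/2}$;
- its other entries have modulus at most $(\log p)^{1/4}n^{-1/2}$.

*One step.* Work on $\Omega_n$. Suppose that an iterate is proportional to $u=(1,\delta_nw,0)$, with $w$ bounded. Its refitted version is
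$$\Big(1-\frac{\langle\nabla\mathcal L(u),u\rangle}{u^\top\hat\Sigma_Xu}\Big)u=(1+O(\delta_n))u .$$
By (3.1), the vector to be truncated is proportional to

$$\big(1,\ \delta_n[w-\eta'\nabla\mathcal E(w)+o(1)],\ \delta_nw'\big),\qquad\|w'\|_\infty\le\frac{4C_0\eta}{\sqrt s}\le\frac{\eta'}2, \tag{A.7}$$

uniformly over bounded $w$. The first coordinate is always retained. So level $k$ of the algorithm corresponds to level $k-1$ of the exact scheme.

*All steps.* We claim that on $\Omega_n$, for large $n$, every $\phi_t$ vanishes at a coordinate where $\beta$ is at least $\delta_n\exp\{c_0N(1-1/C'')\}$. Suppose not, and fix a sequence of data sets in $\Omega_n$ for which this fails.

We argue level by level. Assume that the vectors $w$ at the start of a level converge to the starting point of the exact scheme at that level. By a diagonal argument, pass to a subsequence along which the set selected at each given step is eventually constant.

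By (A.7), the iterates then converge, step by step, to a trajectory of the exact scheme with some way of breaking ties. By Proposition 1(a), no outer coordinate is selected in these steps, and the level is not discarded.

This trajectory converges to a strict fixed point $w^*$. Consider a small ball around $w^*$ within its coordinate subspace. For large $n$, the selected set is constant on this ball, and (A.7) gives
$$\|w^+-w^*\|\le(1-\eta)\|w-w^*\|+o(1).$$
The iterates thus enter the ball after a bounded number of steps and stay there. Since $T\to\infty$, the last iterate of the level converges to $w^*$.

There are finitely many levels, so the induction reaches stage 3. The truncation that opens this stage has the same limit as a first step of the exact scheme, and the same argument applies to all $t$. As $(\underline k-1)/k_0\le1/C''$, Proposition 1(b) contradicts the assumed failure.

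Finally, if $\phi_t$ vanishes at coordinate $i$, then $\sin(\phi_t,\beta)\ge|\beta_i|/\|\beta\|$. So for large $n$, on $\Omega_n$,
$$\inf_t\sin(\phi_t,\beta)\ge\frac{\epsilon_n}{4C_0}\exp\{c_0N(1-1/C'')\}\ge e^{cN_\star}\epsilon_n,$$
provided $c$ is small enough. $\square$

### A.4 Proof of Corollary 1

The lower bound is Theorem 2.

For the upper bounds, (4.1) gives $\bar k\le2C''\underline k$ and $C's\le\underline k\le2C's$. The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [Vershynin, 2012, Corollary 5.35]. Take a union bound over the sets of $3\bar k$ columns. With probability tending to one, Theorem 1 then applies with $\mu=1/2$ and $\hat\kappa=4\kappa$.

Given such an $X$, each $\|(X^\top U/n)_I\|^2$ is stochastically dominated by $(2\kappa/n)\chi^2_{3\bar k}$. A second union bound gives $\zeta\le C\sqrt{\kappa C'}\,\epsilon_n$ with probability tending to one. This proves the claim for plain RIFLE. It also shows that the factors other than $\Gamma$ contribute $O(\log\kappa)$ to $\log\mathcal A$.

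It remains to bound $\Gamma$. We always have $\log\Gamma=O(\kappa\log\kappa)$. If $C'\ge2$, then $s/(\underline k-s)\le2/C'$, so also $\log\Gamma=O((\kappa^2/C')\log\kappa)$. If $C'>1$, then $\Lambda\le2C''C'/(C'-1)$, which gives the last bound. $\square$
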